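# OPTIMAL SHRINKAGE FOR BAYESIAN PREDICTION IN CODIMENSIONS ONE AND TWO

Claude

*Autonomous unpublished manuscript*

We determine how much Kullback–Leibler risk can be saved on a submanifold of codimension one or two by predictive distributions that dominate the Jeffreys predictive distribution on each compact set for all large sample sizes $N$. The model is a regular exponential family of dimension at least two whose Fisher metric has a Green function and whose Jeffreys prior satisfies an integrability condition. On a compact submanifold of codimension two, the largest uniform saving is asymptotic to $\log\log N/(2N\log N)$. On a compact hypersurface it is asymptotic to $\sqrt{\log N}/(\sqrt2\,\pi\Lambda N^{3/2})$, where $\Lambda$ is the largest eigenvalue of the Green kernel on the hypersurface. Oscillating priors that depend on $N$ attain both bounds. Among fixed priors satisfying the integrability condition, the supremum in codimension two is $2/(N\log N)$, and the Green prior of a two-dimensional model attains half of it.

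**1. Introduction.** Let $x=x^{(N)}$ be a sample of size $N$ from $p(\cdot|\theta)$, $\theta\in M\subset\mathbb R^d$, and let $y$ be one further observation. Write $p_{\rm J}(y|x)$ for the Bayesian predictive density under the Jeffreys prior $\pi_{\rm J}$. The *gain* of a predictive density $q_N$ is the reduction in Kullback–Leibler risk,
$$\Gamma_N(\theta)={\rm E}_\theta\log\{q_N(y|x)/p_{\rm J}(y|x)\}.$$

Komaki [12] showed that a Green function $G$ of the Fisher metric yields a prior $G(\xi,\cdot)\pi_{\rm J}$ that asymptotically dominates $\pi_{\rm J}$. Its gain has order $N^{-2}$ away from $\xi$. At $\xi$ the order is $1/N$ if $d\ge3$, and $1/(N\log N)$ if $d=2$. His Wishart example also shrinks toward a set of codimension two. We ask whether $1/(N\log N)$ is the most that a dominating procedure can gain on such a target.

For targets of codimension at least three, first-order improvement is well known; see [6, 11] for prediction and [8, 15] for estimation. Below that threshold, the exact results we know of establish admissibility in recurrent models [4, 13, 16], and the expansions in [1, 9] concern fixed smooth priors. Bickel [2] studied how well one can estimate a normal mean at a point when some excess risk is allowed elsewhere. None of these results determines the largest gain when no excess is allowed and the model has a Green function.

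Pointwise asymptotic comparisons admit Hodges-type procedures, so some uniformity is needed. We say that $(q_N)$ *dominates locally uniformly* if, for each compact set, $\Gamma_N\ge0$ throughout that set for all large $N$. Our upper bounds therefore apply in particular to exactly dominating procedures. For our constructions we claim only locally uniform domination.

Let $S\subset M$ be a compact smooth submanifold without boundary, of codimension $k\in\{1,2\}$, and let $K\subset S$ be compact with positive surface measure. If $d=k=2$, these are finite sets. When $k=1$, let $\Lambda$ be the largest eigenvalue of the kernel $G$ on $L^2(K)$. For the exponential families specified in Section 2, we prove that the largest value of $\inf_K\Gamma_N$ compatible with locally uniform domination is asymptotic to
$$A_N=\frac{\log\log N}{2N\log N}\quad(k=2),\qquad A_N=\frac{\sqrt{\log N}}{\sqrt2\,\pi\Lambda N^{3/2}}\quad(k=1).\tag{1}$$

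The mechanism is as follows. Capacity limits the integral of the gain across $S$, and a Green prior spreads its gain over a layer of width $N^{-1/2}$. Because the gain is small, an oscillating prior can undo part of this blurring at little cost. The frequency limit is logarithmic, as in normal deconvolution [5]. The best nonnegative profile within that limit solves Turán's extremal problem [7, 14].

In Section 2 we expand the risk uniformly near a singularity of the prior and evaluate Green priors. In Section 3 we prove the upper bound (1) and the smaller bound for fixed priors. In Section 4 we construct priors attaining (1). Section 5 contains examples.

**2. The risk of Green priors near the pole.** We begin with assumptions and notation. The model $p(y|\theta)=\exp\{\theta\cdot y-\psi(\theta)\}$ is minimal, with open natural parameter space $M$ and $d\ge2$. Its base measure is written $dy$. Put $\eta=\partial\psi$, $g=\partial^2\psi$ and $\pi_{\rm J}=|g|^{1/2}$. The operators $\nabla$ and $\Delta$, and integrals over $M$ and $S$, refer to $g$. The Euclidean Laplacian is $\Delta_0$.

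Let $m_\pi$ be the marginal density under a prior $\pi$. We call $\pi$ *regular* if, for some $n_0$,
$${\rm E}_\theta\{\log^+m_\pi(x^{(n_0)})\}^2<\infty\qquad\text{for all }\theta.$$
*Throughout, we assume that $\pi_{\rm J}$ is regular and that $(M,g)$ has a Green function.* We take $G$ to be the minimal one and write $Gf$ for the potential of $f$. Potentials of compactly supported finite measures are bounded away from their supports. By summing small bump functions, we fix a smooth $f_0>0$ with $Gf_0$ bounded.

Put $\delta=N^{-1/2}$ and $L=\log N$. All estimates are uniform for $\theta$ in compact sets. The symbol $\tilde O$ ignores powers of $L$, and *negligible* means $O(N^{-j})$ for every $j$. Constants may depend on a small fixed $\varepsilon>0$, except in $O(\varepsilon)$. We write $\gamma$ for the standard normal density in any dimension, and $\langle s\rangle=(1+|s|^2)^{1/2}$.

Priors $\phi_N\pi_{\rm J}$ are *tame* if, uniformly in large $N$, the $\phi_N$ are bounded outside a fixed compact set, have bounded integrals over that set, and are bounded away from zero on each compact set.

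Data are *typical* if $|\bar x-\eta|\le\delta L$ and $|y|\le L^2$. Atypical data have negligible probability. They also contribute negligibly to the risks of regular or tame priors, because
$$\|\log m_\pi(x^{(N)})\|_{L^2(P_\theta)}=O(N).\tag{2}$$
For the negative part in (2), restrict $\pi$ to a compact set and use Jensen's inequality. For the positive part, $m_\pi(x^{(N)})/p(x^{(N)}|\theta)$ is the corresponding ratio for $x^{(n_0)}$ times a variable of mean one. Uniformity holds because, on a compact set, $p(x^{(n_0)}|\theta)$ is bounded by a fixed finite linear combination of model densities.

Suppose the maximum likelihood estimate $\hat\theta$ lies in a compact set. Factor out the likelihood of a fixed sample $x_0^{(n_0)}$ with finite marginal density. Concavity of the remaining log likelihood gives
$$p(x|\theta')/p(x|\hat\theta)\le Ce^{-cL^2}p(x_0^{(n_0)}|\theta')\qquad\text{if }|\theta'-\hat\theta|\ge\delta L/2.\tag{3}$$
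Thus tame posteriors have negligible mass beyond distance $\delta L$ from $\hat\theta$, also after a typical $y$ is observed. Within distance $\tilde O(\delta)$, the Jeffreys posterior density is $1+\tilde O(\delta)$ times that of ${\rm N}(\hat\theta,g(\hat\theta)^{-1}/N)$. It follows that, for typical $y$ and real or complex $\theta'=\hat\theta+\tilde O(\delta)$,
$$p(y|\theta')/p_{\rm J}(y|x)=1+(\theta'-\hat\theta)\cdot(y-\bar x)+\tilde O(\delta^2).\tag{4}$$

Given $\theta$, put $\Phi(h)=\phi_N(\theta+\delta g(\theta)^{-1/2}h)$ on the *local ball* $|h|\le L^2$, and $\Phi=0$ elsewhere. Define
$$\bar\Phi=\Phi*\gamma,\qquad T=-\Delta_0\bar\Phi/\bar\Phi+\tfrac12|\partial\log\bar\Phi|^2 .$$
Let $Z$ be standard normal. Since $T(h)=O(L^4+|h|^2)$, the event $|Z|>L$ contributes negligibly to ${\rm E}\,T(Z)$. The next lemma joins the normal risk identity of [6, 15] to the expansion of [12].

LEMMA 1. *Let $\Gamma_N$ be the gain of tame priors $\phi_N\pi_{\rm J}$.*

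(a) *Suppose that $\kappa=1$, or that $\delta\le\kappa\le1$ and $\log\Phi$ has oscillation $O(\kappa)$ on the local ball. Then*
$$N\Gamma_N(\theta)={\rm E}\,T(Z)+\tilde O(\kappa\delta).$$

(b) *Suppose that $\delta L^3\le r\le\kappa\le1$ and $\partial^j\log\phi_N=O(\kappa r^{-j})$ on the local ball for $1\le j\le5$. Then*
$$N^2\Gamma_N(\theta)=-2\frac{\Delta\sqrt{\phi_N}}{\sqrt{\phi_N}}(\theta)+\kappa\{O(\delta r^{-3})+o(r^{-3/2})\}.$$

PROOF. (a) Put $Z_N=\delta^{-1}g^{-1/2}(\bar x-\eta)$ and $a=\partial\log\bar\Phi$. The components of $a(h)$ and their derivatives are differences between cumulants of ${\rm N}(h,I)$ weighted by $\Phi$ and those of ${\rm N}(h,I)$. They are therefore $\tilde O(\kappa)$ for $|h|\le L^{3/2}$.

For typical data, condition the two posteriors on the local ball. The Jeffreys posterior $\Pi$ has density $\{1+\tilde O(\delta)\}\gamma(h-Z_N)$. The other posterior differs from $\Pi$ by $O(\kappa)$ in total variation, and its mean differs by
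$${\rm Cov}_\Pi(h,\Phi)/{\rm E}_\Pi\Phi=a(Z_N)+\tilde O(\kappa\delta).$$
Integrating (4) against the difference of the posteriors gives
$$v:=q_N/p_{\rm J}-1=\delta\,a(Z_N)\cdot g^{-1/2}(y-\bar x)+\tilde O(\kappa\delta^2).$$
The integral of $vp_{\rm J}$ over typical $y$ is negligible, since the full integral is zero. Integrating over typical $y$ and using (4) again, we obtain
$$\begin{aligned}\int p(y|\theta)\log(1+v)\,dy&=\int\{p(y|\theta)-p_{\rm J}\}v\,dy-\tfrac12\int v^2p_{\rm J}\,dy+\tilde O(\kappa\delta^3)\\&=-\delta^2\{Z_N\cdot a(Z_N)+\tfrac12|a(Z_N)|^2\}+\tilde O(\kappa\delta^3).\end{aligned}$$
After a smooth cutoff at radius $L^{3/2}$, the function in braces has third derivatives $\tilde O(\kappa)$. By Lindeberg's argument, replacing $Z_N$ by $Z$ changes its expectation by $\tilde O(\kappa\delta)$. Gaussian integration by parts proves (a).

(b) First let $r\le N^{-1/10}$. Apply (a) with $\kappa\delta L^2/r$ in place of $\kappa$. The resulting error in $N^2\Gamma_N$ is $\tilde O(\kappa/r)=o(\kappa r^{-3/2})$. For $|h|\le L$, Taylor's formula gives
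$$T(h)=-2(\Delta_0\sqrt\Phi/\sqrt\Phi)(0)+O(\kappa\delta^3r^{-3}\langle h\rangle).$$
At $\theta$, the operators $N\Delta_0$ and $\Delta$ differ by a first-order operator, which contributes $O(\kappa/r)$. This proves the assertion in this range.

Now let $r\ge N^{-1/10}$, and write $\phi=\phi_N$. We have $\Gamma_N=H_{N+1}-H_N$, where $H_n$ is the expected logarithm of the Jeffreys posterior mean of $\phi$ after $n$ observations. Expand $\phi(\theta')/\phi(\theta)$, and then the logarithm, through total degree four in $\theta'-\theta$. By Laplace's method, each posterior moment on the local ball is a polynomial in $\bar x-\eta$ and $1/n$, up to $\tilde O(\delta^5)$. Hence, for $n=N,N+1$,
$$H_n=\log\phi(\theta)+c_1/n+c_2/n^2+\tilde O(\kappa\delta^5r^{-5}),$$
where $c_j=O(\kappa r^{-2j})$ does not depend on $n$.

If $M^i$ and $M^{ij}$ are the first and second posterior moments of $\theta'-\theta$, then
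$$n{\rm E}M^i\to-\tfrac12g^{ij}g^{kl}\partial_{jkl}\psi=\Delta\theta^i,\qquad n{\rm E}M^{ij}\to2g^{ij},\qquad n{\rm E}M^iM^j\to g^{ij}.$$
Thus $c_1=\Delta\phi/\phi-\frac12|\nabla\log\phi|^2=2\Delta\sqrt\phi/\sqrt\phi$, as in [12]. Subtraction gives $N^2\Gamma_N=-c_1+\tilde O(\kappa\delta r^{-5})$, and the error is $o(\kappa r^{-3/2})$. □

Near $S$ we use Fermi coordinates $(\xi,z)$, where $\xi\in S$ is the nearest point, $z\in\mathbb R^k$, and $\rho=|z|$ is the distance to $S$. Put $r=\min(\rho,1/4)+\delta$. If $\rho(\theta)\le\delta L^3$, then on the local ball
$$z/\delta=s+\tilde O(\delta),\qquad s=s_0+\mathsf Ph,\qquad s_0=z(\theta)/\delta,\tag{5}$$
where the $k\times d$ matrix $\mathsf P$ has orthonormal rows.

We also use the standard local estimates for $G$: it has the Euclidean leading singularity, and $|\nabla G|=O({\rm dis}^{1-d})$. Integration along $S$ turns $|\nabla G|$ into a kernel that is $O(\log(1/|z-z'|))$ for $k=1$ and $O(1/|z-z'|)$ for $k=2$. For $k=2$ it turns $G$ into
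$$\{(2\pi)^{-1}+O(|z|)\}\log(1/|z-z'|)+O(1).$$

THEOREM 1. *Let $k=2$, $0<\alpha<2$ and $U=\int_SG(\xi,\cdot)\,d\xi+Gf_0$. The predictive densities based on the fixed prior $U^\alpha\pi_{\rm J}$ dominate locally uniformly, and*
$$\Gamma_N=\frac{\alpha+o(1)}{N\log N}\qquad\text{uniformly on }S.$$
*If $d=2$ and $S=\{\xi\}$, the same holds with $U=G(\xi,\cdot)$.*

PROOF. Near $S$, the function $U+(2\pi)^{-1}\log\rho$ has Laplacian $O(1/\rho)$. By the kernel estimates its gradient is $O(\log(1/\rho))$, so it is Hölder continuous of order $1/2$. Consequently $|\nabla U|\asymp1/\rho$ near $S$, and interior elliptic estimates give $\partial^jU=O(\rho^{-j})$ for $j\ge1$.

Off $S$, on each compact set,
$$-2\frac{\Delta U^{\alpha/2}}{U^{\alpha/2}}=-\alpha\frac{\Delta U}{U}+\alpha\Bigl(1-\frac\alpha2\Bigr)\frac{|\nabla U|^2}{U^2}\ge\frac{c}{r^2\log^2r}.$$
For the last case of the theorem, note that $M$ is convex and has a Green function. It is thus conformally a disc, and $G(\xi,\cdot)$ has no critical point. Lemma 1(b) with $\kappa=1$ now gives $\Gamma_N>0$ where $\rho\ge\delta L^3$.

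Let $\rho(\theta)\le\delta L^3$. By (5), after multiplication by a constant, $\Phi$ equals $(1-\mu\log|s|)^\alpha$ up to an error of $L^1$ norm $\tilde O(\delta^{1/2})$ on the local ball, where $\mu\sim2/L$. Write this function as $1-\alpha\mu\log|s|+R$. Then $R=O(\mu^2\log^2|s|)$, and for $1\le|s|\le2L^3$,
$$\partial R=o(\mu/|s|),\qquad \Delta_0R=\{\alpha(\alpha-1)+o(1)\}\mu^2|s|^{-2}.$$
Split $R$ by a smooth cutoff on $1\le|s|\le2$ and convolve with $\gamma$. For $|h|\le L$ we obtain $\bar\Phi=1+o(1)$ and
$$T=\{2\pi\alpha+o(1)\}\mu\gamma(s)+\mu^2\langle s\rangle^{-2}\{\alpha(1-\alpha/2)+o(1)+O(\langle s\rangle^{-1})\}.$$
The last error is absorbed by the first term for bounded $s$, and by $\alpha(1-\alpha/2)$ for large $s$. Thus $T\ge c\mu^2\langle s\rangle^{-2}$, and Lemma 1(a) gives $\Gamma_N>0$. On $S$ we have $s_0=0$. Since $\gamma*\gamma(0)=1/(4\pi)$ in the plane, $N\Gamma_N\sim\alpha\mu/2\sim\alpha/L$. □

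**3. Upper bounds for dominating predictive distributions.** In this section $(q_N)$ is any sequence that dominates locally uniformly. We combine an information inequality in the manner of [10] and capacity test functions as in [3, 4] with analytic continuation in $\theta$.

Put $\ell=\log(q_N/p_{\rm J})$, $v=\ell\,1\{|\ell|\le N^{-1/4},\,|y|\le L^2\}$ and $\|v\|^2=\int v^2p_{\rm J}\,dy$. Define
$$D(\theta,x)=\int\{p(y|\theta)-p_{\rm J}\}v\,dy,\qquad b(x)=\int(y-\bar x)vp_{\rm J}\,dy,$$
$$W(\theta)=N^2{\rm E}_\theta D(\theta,x)+N^{-1},\qquad B(\theta)=N{\rm E}_\theta b(x).$$
We regard $b$ and $B$ as covectors, with norms and inner products given by $g^{-1}$.

LEMMA 2. *On each compact set, the following hold for large $N$.*

(a) *We have $|B|^2\le\{2+o(1)\}W$ and*
$$N^2\Gamma_N+\tfrac{1-o(1)}2N^2{\rm E}_\theta\|v\|^2+\tfrac15N^{7/4}{\rm E}_\theta[|\ell-v|;\text{typical}]\le W-\tfrac1{2N}.$$

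(b) *The function $W$ extends holomorphically, and for real $|t|\le L$,*
$$|W(\theta+i\delta t)|\le C\langle t\rangle e^{t^\top g(\theta)t/2}\sqrt{NW(\theta)}.$$

(c) *The integral of $W$ over the compact set is $\tilde O(1)$. Let $f=f_N$ be uniformly bounded, supported in that set, and of polynomially bounded $C^2$ norm. Let $f^*$ be the maximum of $|\partial f|+|\partial^2f|$ within distance $\delta L^2$. Then*
$$\int fW=\int\langle\nabla f,B\rangle+\tilde O(\delta)(1+\|f^*\|_{L^2}).$$

PROOF. (a) With $R=p(y|\theta)/p_{\rm J}$,
$$\Gamma_N={\rm E}_\theta\int\{(R-1)\ell-(e^\ell-1-\ell)\}p_{\rm J}\,dy.$$
The expression in braces is at most $R\log R-R+1$. By (2) and (3), the contribution of atypical data is therefore bounded above by a negligible quantity.

For typical data, $R-1=\tilde O(\delta)$. Also $e^\ell-1-\ell\ge N^{-1/4}|\ell|/3$ when $|\ell|>N^{-1/4}$. The expression in braces is then at most
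$$(R-1)v-\tfrac12(1-N^{-1/4})v^2-\tfrac14N^{-1/4}|\ell-v|.$$
Since $v$ is bounded, integration proves the displayed inequality. For typical $x$, (4) and the Cauchy–Schwarz inequality give $|b|\le\{1+o(1)\}\|v\|$. Together with $\Gamma_N\ge0$, this proves the bound on $B$.

(b) Put $\theta'=\theta+i\delta t$. Expansion of $\psi$ gives
$$|p(x|\theta')|=p(x|\theta)\exp\{t^\top gt/2+o(1)\}.$$
The function $D(\theta',x)$ is bounded and holomorphic in $\theta'$. For typical $x$, (4) gives $|D(\theta',x)|\le C(|\theta'-\hat\theta|+\delta)\|v\|$. Apply the Cauchy–Schwarz inequality and (a). The case $t=0$ shows in particular that $W=O(N)$.

(c) Integrate first over the Jeffreys posterior $\Pi$, noting that ${\rm E}_\Pi D(\cdot,x)=0$ exactly. Samples for which $\hat\theta$ is not in a compact neighborhood of the support contribute negligibly. The other samples have bounded total $m_{\pi_{\rm J}}$-mass, by posterior concentration. For them, (4) gives
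$$D(\theta',x)=(\theta'-\hat\theta)\cdot b+\tilde O(\delta^2)\|v\|\qquad\text{for }|\theta'-\hat\theta|\le\delta L.$$
The normal approximation to $\Pi$ now yields, up to negligible terms,
$${\rm E}_\Pi[fD]={\rm E}_\Pi[\{f-f(\hat\theta)\}D]={\rm E}_\Pi\bigl[N^{-1}\langle\nabla f,b\rangle+\tilde O(\delta^3)f^*\|v\|\bigr].$$
Integrating over $x$ and using (a), we find
$$\int fW=\int\langle\nabla f,B\rangle+\tilde O(\delta)\int f^*\sqrt W+O(N^{-1}).$$
Take $f=u^2$ for a fixed smooth cutoff $u$. The bounds $W=O(N)$ and $|B|^2\le3W$ give $\int u^2W=\tilde O(1)$. Applying the Cauchy–Schwarz inequality to the error term completes the proof. □

We use the solution of Turán's problem for the ball [7, 14]. If $F\ge0$ is continuous and integrable on $\mathbb R^k$, and $\hat F(\omega)=\int F(h)e^{-i\omega\cdot h}dh$ vanishes for $|\omega|\ge1$, then
$$F(0)\le t_k\int F,\qquad t_1=\frac1{2\pi},\quad t_2=\frac1{16\pi}.\tag{6}$$
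Put $\lambda=2\delta/\Lambda$ if $k=1$, and $\lambda=8\pi/L$ if $k=2$. In both cases,
$$NA_N\sim t_k\lambda\{\log(1/\lambda)\}^{k/2}.\tag{7}$$

THEOREM 2. *Let $k\in\{1,2\}$. Every sequence of predictive densities that dominates locally uniformly satisfies*
$$\limsup_{N\to\infty}A_N^{-1}\inf_K\Gamma_N\le1.$$

PROOF. We first choose a smooth, compactly supported $u$ such that
$$2\int|\nabla u|^2\le\{1+O(\varepsilon)\}\lambda\delta^{k-2}\int_Ku^2.\tag{8}$$
For $k=1$, a fixed $u$ suffices, by the variational formula $\Lambda=\sup_u\int_Ku^2/\int|\nabla u|^2$.

For $k=2$, take $u=u_1(\xi)u_2(-2L^{-1}\log\rho)$. Here $u_1=1$ on $K$ and $\int_Su_1^2\le(1+\varepsilon)\int_K1$. The function $u_2$ is zero on $(-\infty,\varepsilon]$ and one on $[1-\varepsilon,\infty)$, with $\int(u_2')^2\le1+3\varepsilon$. The radial energy per unit area of $S$ is asymptotic to $(4\pi/L)u_1^2\int(u_2')^2$, and the tangential energy is $O(\delta^{2\varepsilon})$. This proves (8).

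In both cases $\|(u^2)^*\|_{L^2}=O(\delta^{\varepsilon-1})$, and $\nabla u$ is bounded on $M_0=\{\rho\le2\delta L\}$. Apply Lemma 2(c) with $f=u^2$. The integral of $\langle\nabla f,B\rangle$ over $M_0$ is $\tilde O(\delta^{1/2})$. Outside $M_0$ we use
$$\langle\nabla f,B\rangle\le u^2W+\{2+o(1)\}|\nabla u|^2.$$
It follows that
$$\int_{M_0}u^2W\le\{2+o(1)\}\int|\nabla u|^2+\tilde O(\delta^\varepsilon).$$

Foliate a neighborhood of $S$ by the affine spaces $\xi+\mathsf nz$, where $\mathsf n$ is a $g(\xi)$-orthonormal normal frame. The volume element on $M_0$ is $\{1+\tilde O(\delta)\}\,d\xi\,dz$. By (8), there is $\xi_N\in K$ such that $w(h)=W(\xi_N+\delta\mathsf nh)/N$ satisfies
$$\int_{|h|\le L}w(h)\,dh\le\{1+O(\varepsilon)\}\lambda.\tag{9}$$
By Lemma 2, $N\Gamma_N(\xi_N)\le w(0)$. The same lemma gives, for real $|h|\le L$ and $|t|\le cL$,
$$0\le w(h)\le C,\qquad|w(h+it)|\le C\langle t\rangle e^{|t|^2/2}\sqrt{w(h)}.\tag{10}$$

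Next we show that $w$ is almost band-limited. Put $\Omega^2=(1+5\varepsilon)\log(1/\lambda)$, with $\varepsilon<1/20$, and let
$$F(h)=\chi(h/L)e^{-\varepsilon|h|^2}w(h).$$
Here $\chi$ is smooth, $0\le\chi\le1$, and $\chi$ equals one for $|h|\le1/4$ and zero for $|h|\ge1/2$. In the integral for $\hat F(\omega)$, shift the argument of the holomorphic factors by $-i\Omega\omega/|\omega|$. By (9), (10) and the Cauchy–Schwarz inequality, the shifted integral is at most
$$C\sqrt\lambda\,\exp\{(\tfrac12+2\varepsilon)\Omega^2-\Omega|\omega|\}$$
in absolute value. The error from the shift involves $\partial\chi$, so it comes from $|h|\ge L/4$. There $e^{-\varepsilon h\cdot h}w$ and its first three derivatives are negligible throughout the shift, by (10) and Cauchy's estimates. Integration by parts bounds this error by $O(N^{-1}\langle\omega\rangle^{-3})$. Hence
$$\int_{|\omega|\ge\Omega}|\hat F|\le C\sqrt\lambda\,e^{-(1/2-2\varepsilon)\Omega^2}+O(N^{-1})=o(\lambda).$$

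The nonnegative functions $F_N(h)=F(h/\Omega)/(\lambda\Omega^k)$ have integrals at most $1+O(\varepsilon)$. Their Fourier transforms are bounded and tend to zero in $L^1$ outside the unit ball. By weak-$*$ compactness and Fourier inversion, every subsequence has a further subsequence converging pointwise to a continuous function with spectrum in the unit ball. Fatou's lemma and (6) give $\limsup F_N(0)\le\{1+O(\varepsilon)\}t_k$. Now use (7) and let $\varepsilon\to0$. □

A fixed prior cannot reach this bound in codimension two. The following theorem requires no smoothness, and the prior may have atoms.

THEOREM 3. *Let $k=2$, and let $\pi$ be a fixed regular prior whose predictive densities dominate locally uniformly. Then, for any sufficiently large fixed $N_0$,*
$$\sum_{n=N_0}^N\inf_K\Gamma_n\le2\log\log N+O(1).$$
*The supremum of $\liminf_N N\log N\,\inf_K\Gamma_N$ over all such priors equals $2$.*

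PROOF. Put $H_N(\theta)={\rm E}_\theta\log(m_\pi/m_{\pi_{\rm J}})(x^{(N)})$. Since $\Gamma_N=H_{N+1}-H_N$, the functions $H_N$ eventually increase on each compact set. Call the limit $H$.

Given a compact set, let $\pi'$ be the restriction of $\pi$ to a compact neighborhood of it. By (3), $m_\pi/m_{\pi_{\rm J}}\le m_{\pi'}/m_{\pi_{\rm J}}+1$ for typical data. Moreover, the integral of ${\rm E}_\theta(m_{\pi'}/m_{\pi_{\rm J}})$ over $M$ is the finite mass of $\pi'$. Since $\log t\le t$, the function $H$ is locally integrable.

We claim that $e^{H/2}$ agrees almost everywhere with a superharmonic function. Exchangeability gives
$$\partial H_{N+1}=(N+1){\rm E}_\theta[(y-\eta)\ell].$$
By (2), (4) and Lemma 2(a), the right side is $B+\tilde O(\delta\sqrt W+N^{-3/4}W)$. Hence $\partial H_{N+1}-B\to0$ in $L^1_{\rm loc}$. For each fixed smooth, compactly supported $f\ge0$, Lemma 2 gives
$$\tfrac{1-o(1)}2\int f|B|^2\le\int\langle\nabla f,B\rangle+o(1).$$
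Taking $f=u^2$ shows that $B$ is bounded in $L^2_{\rm loc}$. It therefore converges weakly to $\partial H$, and
$$\tfrac12\int f|\nabla H|^2\le\int\langle\nabla f,\nabla H\rangle.$$
By approximation we may replace $f$ by $fe^{\min(H,j)/2}$. This shows that $\frac12\int_{-\infty}^He^{\min(t,j)/2}dt$ is weakly superharmonic. Letting $j\to\infty$ proves the claim.

Let $Q$ be normalized surface measure on $K$, convolved with the uniform distribution on a Euclidean ball of radius $N^{-2}$. Since $k=2$, the potential of $Q$ is $O(L)$ everywhere. By the Riesz decomposition, $e^{H/2}$ is, near $S$, a bounded function plus the potential of a finite measure. Thus $\int e^{H/2}dQ=O(L)$.

By (2), $\partial H_N=O(N^{3/2})$. The average of $H_N$ over $K$ is therefore at most
$$\int H\,dQ+o(1)\le2\log\int e^{H/2}dQ+o(1)\le2\log L+O(1).$$
Telescoping proves the first assertion. It implies that the supremum is at most $2$, and Theorem 1 gives equality. □

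**4. Oscillating priors attaining the bound.** We start from the square of a Green potential and add an oscillating term. By Lemma 1(a), the prior is smoothed twice by $\gamma$, and the added term is designed to undo both smoothings.

THEOREM 4. *Let $k\in\{1,2\}$. There are smooth positive priors $\phi_N\pi_{\rm J}$ whose predictive densities dominate locally uniformly and satisfy $\inf_K\Gamma_N\sim A_N$.*

PROOF. It suffices to obtain locally uniform domination with $\inf_K\Gamma_N\ge\{1-O(\varepsilon)\}A_N$ for each small $\varepsilon$. A diagonal choice along a compact exhaustion of $M$, together with Theorem 2, then gives the result.

*The profile.* Choose a real radial function on $\mathbb R^k$, supported in the ball of radius $1/2$, that is close in $L^2$ to the indicator of that ball and has $j$th derivatives bounded by $C^{j+1}(j!)^2$. Let $P$ be the square of its Fourier transform, normalized to have integral one. Then $P\ge0$, $\hat P$ is supported in the unit ball, and we can arrange that $P(0)\ge(1-\varepsilon)t_k$.

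Put $\Omega^2=(1-2\varepsilon)\log(1/\lambda)$ and $P_\Omega(s)=\Omega^kP(\Omega s)$. Let $\tau$ be the probability density proportional to $\langle s\rangle^{-k-1/4}$. Define radial functions $\nu$ and $\zeta$ by
$$\nu=\gamma*\gamma*P_\Omega+\varepsilon\tau,\qquad\hat\zeta(\omega)=\hat P(\omega/\Omega)\,\frac{2\sinh|\omega|^2}{|\omega|^2}.$$
The first term of $\nu$ has bounded Schwartz seminorms. Taking Fourier transforms shows that
$$\gamma*\gamma*(\nu-\Delta_0\zeta)=P_\Omega+\varepsilon\,\gamma*\gamma*\tau.\tag{11}$$
For every Schwartz seminorm,
$$\|\zeta\|\le C\Omega^Ce^{\Omega^2}=O(\lambda^{\varepsilon-1}),\qquad\|\gamma*\zeta\|\le C\Omega^Ce^{\Omega^2/2}=O(\lambda^{(\varepsilon-1)/2}).\tag{12}$$
By Cauchy's estimates, the $j$th derivatives of $\hat\zeta$ are at most $C^{j+1}(j!)^2e^{C\Omega^2}$. Repeated integration by parts then bounds $\zeta$ and each of its derivatives by $Ce^{C\Omega^2-c\sqrt{|s|}}$. They are thus negligible for $|s|\ge L^3/2$.

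*The potential.* If $k=2$, put $\beta=1$ on $S$. If $k=1$, the principal eigenfunction $e$ of the positive, weakly singular kernel $G$ on $L^2(K)$ has a positive continuous version. Approximate $e1_K$ from above, boundedly and in $L^1(S)$, by a smooth $\beta>0$. The potentials converge uniformly, so we may assume that $\int_SG(\xi,\cdot)\beta(\xi)\,d\xi\le(1+\varepsilon)\Lambda\beta$ on $K$.

Let $\chi$ be a smooth cutoff that is supported in a tubular neighborhood of $S$ and equals one near $S$. Let $U$ be the Green potential determined by
$$-\Delta U=\chi\beta(\xi)\delta^{-k}\nu(z/\delta)+\varepsilon\chi\,(\rho^2+\delta^2)^{1/8-k/2}+\varepsilon f_0.$$
The right side has bounded integrals over normal fibers, and its $j$th derivatives are $O(r^{-k-j})$. Put $\kappa=\{r\log(1/r)\}^{2-k}$. The kernel estimates of Section 2 and interior elliptic estimates give
$$c\le U\le C\{\log(1/r)\}^{k-1},\qquad\partial^jU=O(\kappa r^{-j})\quad(j\ge1).\tag{13}$$
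For $k=2$ they also give $U=(1+\varepsilon)(2\pi)^{-1}\log(1/r)+O(1)$. For $k=1$, the function $U$ converges locally uniformly to $(1+\varepsilon)\int_SG\beta+O(\varepsilon)$.

Consequently $\mu(\xi)=2\beta(\xi)\delta^{2-k}/U(\xi)$ satisfies
$$\mu\asymp\lambda\ \text{ on }S,\qquad\mu\ge\{1-O(\varepsilon)\}\lambda\ \text{ on }K.\tag{14}$$
Within distance $O(\delta L^3)$ of any $\xi_0\in S$ we also have
$$U/U(\xi_0)=1+O(\lambda^{1-\varepsilon/4}).\tag{15}$$

*The prior.* Define
$$\phi_N=U^2+\chi\,U(\xi)^2\mu(\xi)\,\zeta(z/\delta).$$
The second term is $O(\lambda^\varepsilon)U^2$ where $\rho\le2\delta L^3$. It is negligible, with its derivatives, where $\rho\ge\delta L^3/2$. Hence $\phi_N$ is smooth, positive and tame for large $N$.

*The gain where $\rho\ge\delta L^3$.* By (13) and Lemma 1(b),
$$\frac{N^2\Gamma_N}{\kappa}\ge c\,\frac{\delta^{1/4}r^{-9/4}+r^{-7/4}}{\log(1/r)}-C\delta r^{-3}-o(r^{-3/2}).$$
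This is positive for large $N$, because $L(\delta/r)^{3/4}\le L^{-5/4}$ and $r^{1/4}\log(1/r)$ is bounded.

*The gain where $\rho\le\delta L^3$.* Let $\xi_0$ be the point of $S$ nearest to $\theta$. Write $\mu=\mu(\xi_0)$, and divide $\Phi$ by $U(\xi_0)^2$. By (5), (12) and (15), on the local ball,
$$\Phi=\Phi_0+\mu\zeta(s)+o(\lambda\tau(s)),\qquad\Phi_0=U^2/U(\xi_0)^2=1+O(\lambda^{1/2}).$$
We also have
$$-\Delta_0\Phi_0=\mu\nu(s)+o(\lambda\tau(s)).$$
Indeed, the last two terms of $-\Delta U$ contribute $O(\lambda\delta^{1/4})$, and freezing the coefficients of $\Delta$ contributes $\tilde O(\lambda\delta)$. The squared gradient of $U$ contributes $\tilde O(\delta^2)$ if $k=1$, and $O(\lambda^2\langle s\rangle^{-2})$ if $k=2$. All of these are $o(\lambda\tau(s))$, since $|s|\le2L^3$.

Convolve with $\gamma$ and use (12). For $|h|\le L$ we obtain $\bar\Phi=1+O(\lambda^{1/2})$ and
$$-\Delta_0\bar\Phi=\mu\,\{\gamma*(\nu-\Delta_0\zeta)\}(s)+o(\lambda\tau(s))=O(\lambda^{(1+\varepsilon)/2}\tau(s)).$$
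Division by $\bar\Phi$ therefore changes this expression by only $o(\lambda\tau(s))$.

Apply Lemma 1(a) with oscillation $O(\lambda^\varepsilon)$. Its error is $\tilde O(\lambda^\varepsilon\delta)=o(\lambda\tau(s_0))$. Since $T\ge-\Delta_0\bar\Phi/\bar\Phi$, identity (11) yields
$$N\Gamma_N(\theta)\ge\mu P_\Omega(s_0)+\varepsilon\mu\,(\gamma*\gamma*\tau)(s_0)-o(\lambda\tau(s_0))>\mu P_\Omega(s_0)\ge0$$
for large $N$. This proves locally uniform domination.

On $K$ we have $s_0=0$. By (14) and (7),
$$N\Gamma_N\ge\{1-O(\varepsilon)\}\lambda t_k\Omega^k\ge\{1-O(\varepsilon)\}NA_N.\qquad\square$$

**5. Examples.** In each example the Jeffreys marginal density is explicit and its logarithm is square integrable, so $\pi_{\rm J}$ is regular. The existence of the Green functions is shown in [12].

EXAMPLE 1 (*A normal mean near a sphere*). Consider ${\rm N}_d(\theta,I)$ with $d\ge3$, and let $K=\{|\theta|=R\}$. Constants are principal eigenfunctions of $G$ on $K$, with $\Lambda=R/(d-2)$. The optimal gain on $K$ is therefore asymptotic to
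$$\frac{(d-2)\sqrt{\log N}}{\sqrt2\,\pi RN^{3/2}}.$$
By Lemma 1(b), the gain of Stein's prior on the same sphere is asymptotic to $(d-2)^2/(2R^2N^2)$.

EXAMPLE 2 (*The normal model with unknown mean and variance*). The model manifold is the hyperbolic plane of curvature $-1/2$, and
$$G=-(2\pi)^{-1}\log\tanh\{{\rm dis}/(2\sqrt2)\}.$$
At its pole, the Green prior gains $\{1+o(1)\}/(N\log N)$. Among dominating regular priors, the constant can be raised arbitrarily close to $2$ and no further. Priors that depend on $N$ replace it by $\frac12\log\log N$. This factor grows very slowly, and we make no claim about the ranking at practical sample sizes.

The hypothesis of zero mean is a geodesic. Any segment $K$ of it lies in a smooth closed curve, so Theorems 2 and 4 apply with $k=1$. On the geodesic, $G$ is a positive convolution kernel with integral $\pi/(2\sqrt2)$. Thus $\Lambda$ increases to this value as $K$ exhausts the geodesic, and the optimal coefficient of $\sqrt{\log N}/N^{3/2}$ decreases to $2/\pi^2$.

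EXAMPLE 3 (*Sphericity in the $2\times2$ Wishart model*). Here $d=3$, and the shrinkage prior of [12] has the line $\Sigma\propto I$ as its target. The segment $K=\{cI:c_1\le c\le c_2\}$, where $0<c_1<c_2$, lies in a smooth closed curve and has codimension two. The optimal gain on $K$ is asymptotic to $\log\log N/(2N\log N)$, whatever the segment and the fixed number of degrees of freedom.
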